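# A Sharp Threshold for the Failure of the Primal-Dual Corrector Interior Point Algorithm for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cartis showed that the Primal-Dual Corrector (PDC) algorithm for Linear Programming (LP) can fail to converge, for every choice of stepsizes, from certain badly centred points of a small example. We determine how badly centred such points must be. Let $\sigma\in(0,1)$ be the centring parameter, and let $\rho$ be the ratio of the smallest complementarity product to the mean one at a strictly feasible starting point. If $\rho>\sigma/(3+2\sqrt{2-\sigma})$, a suitable constant stepsize gives convergence on every problem. For every $\rho$ below this threshold, a three-variable problem defeats all stepsizes and all centring parameters in $[\sigma,1]$. With centring parameters bounded away from zero, we further show that failure for all stepsizes occurs from some starting points of almost every solvable LP problem, and that additional correctors do not remove it. Under the same restriction, Mehrotra's algorithm with two or more corrections per iteration can fail even from the central path, for all common primal-dual stepsizes. The results are in exact arithmetic and do not cover Mehrotra's algorithm with a single correction.

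## 1 Introduction

Most Interior Point Methods (IPMs) used in practice for LP follow Mehrotra's Predictor-Corrector (MPC) algorithm [6, 10] in adding a second-order corrector to a Newton direction. The correction can be repeated with the same matrix factorization, as studied by Carpenter, Lustig, Mulvey and Shanno [1]. Tapia, Zhang, Saltzman and Weiser [8] interpreted these schemes as composite Newton methods.

Correctors can also do harm. Cartis [2] introduced the PDC algorithm, which corrects the standard path-following direction rather than the affine-scaling one. For a fixed centring parameter $\sigma$, her Theorem 3.1 gives a three-variable problem and starting points from which no stepsizes lead to a solution. The report [3] extends this to non-decreasing centring parameters. Cartis also notes that a short-step variant converges if it is kept very close to the central path. Salahi, Peng and Terlaky [7] showed by example that an MPC variant confined to a wide neighbourhood may take very short steps, and they proposed a safeguard. Colombo and Gondzio [4] countered harmful correctors by weighting them. In nonlinear programming, a related failure of IPMs was found by Wächter and Biegler [9].

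At all the starting points in Cartis's theorem, the smallest complementarity product is less than $\sigma^2/8$ times the mean. To our knowledge, it has not been determined what happens between these points and the immediate vicinity of the central path, or whether the failure is peculiar to special problems. We answer both questions.

Our main result, Theorem 3.1, shows that failure for all stepsizes is possible below the centrality level
$$\gamma^*(\sigma):=\frac{\sigma}{3+2\sqrt{2-\sigma}}\in\Big(\frac{\sigma}{6},\frac{\sigma}{5}\Big), \tag{1.1}$$
and impossible above it. The negative half needs only three variables and allows the centring parameters to vary arbitrarily in $[\sigma,1]$. As in [2], we prove it by finding a region in which two quantities can only decrease. The problem and the region are different, and are designed to attain equality in the estimate behind the positive half.

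Section 2 defines the algorithms, and Section 3 establishes the threshold. Section 4 shows that failure for all stepsizes occurs on almost every solvable problem, with any number of further correctors. Section 5 gives failures from the central path, under restrictions on the stepsizes. Section 6 discusses safeguards and the MPC algorithm. Three lemmas are proved in Appendix A.

## 2 The PDC algorithm and its multiply-corrected variants

**The framework.** We consider the pair of problems
$$\min\ c^\top x\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{P}$$
$$\max\ b^\top y\quad\text{subject to}\quad A^\top y+s=c,\ s\ge0, \tag{D}$$
where $A\in\mathbb R^{m\times n}$ has full row rank and $0<m<n$. A point $w=(x,y,s)$ is *interior* if $x,s>0$, and *strictly feasible* if it also satisfies the equations. We write $X$, $S$, $dX$, $dS$ for the diagonal matrices formed from $x$, $s$, $dx$, $ds$, and $e$ for the vector of ones. Norms are Euclidean. At an interior point, let
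$$\mu=\mu(w):=\frac{x^\top s}{n},\qquad \rho(w):=\min_j\frac{x_js_j}{\mu}. \tag{2.1}$$
The central path consists of the strictly feasible points with $\rho(w)=1$.

**The algorithms.** At an interior point $w$, and for $r\in\mathbb R^n$, let $d(r)=(dx,dy,ds)$ be the unique solution of
$$A\,dx=b-Ax,\qquad A^\top dy+ds=c-A^\top y-s,\qquad S\,dx+X\,ds=r-XSe. \tag{2.2}$$
The affine-scaling direction is $dw^a:=d(0)$. Given a centring parameter $\sigma\in(0,1]$, one correction replaces a direction $dw$ by
$$T(dw):=d(\sigma\mu e-dX\,dS\,e). \tag{2.3}$$
This map generates all the directions that we need:

- $T(0)$ is the standard Newton direction.
- $T^2(0)$ is the PDC direction of [2]. It is the sum of $dw=T(0)$ and the corrector $dw^c$ given by $A\,dx^c=0$, $A^\top dy^c+ds^c=0$ and $S\,dx^c+X\,ds^c=-dX\,dS\,e$.
- $T^\ell(0)$, for $\ell\ge3$, is a composite Newton direction of higher level [8].
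- $T(dw^a)$ is the MPC direction, and $T^\ell(dw^a)$ is the MPC direction with $\ell$ corrections [1].

On iteration $k$, an algorithm chooses $\sigma^k$, computes its direction at $w^k$, and sets
$$x^{k+1}=x^k+\theta_p^k\,dx,\qquad (y^{k+1},s^{k+1})=(y^k,s^k)+\theta_d^k\,(dy,ds).$$
The stepsizes $\theta_p^k,\theta_d^k\in(0,1]$ are *admissible* if $w^{k+1}$ is interior, and *common* if they are equal. We omit the termination test, and say that the algorithm *fails* if $\inf_k\mu(w^k)>0$.

Feasibility is preserved by every step. At a feasible point, all these directions satisfy $dx^\top ds=0$. Hence a common step $\theta$ along any direction produced by $T$ multiplies $\mu$ by $1-\theta(1-\sigma)$.

We refer to two popular rules [10]. Let $\bar\theta_p$ and $\bar\theta_d$ be the steps to the primal and dual boundaries. The *standard stepsizes* are
$$\theta_p=\min\{1,\tau\bar\theta_p\},\qquad\theta_d=\min\{1,\tau\bar\theta_d\},\qquad\text{with }\tau\in(0,1)\text{ fixed}. \tag{2.4}$$
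*Mehrotra's centring rule* is
$$\sigma=(\mu^a/\mu)^3,\qquad \mu^a:=(x+\alpha_p\,dx^a)^\top(s+\alpha_d\,ds^a)/n, \tag{2.5}$$
where $\alpha_p$ and $\alpha_d$ are the largest numbers in $[0,1]$ for which the two vectors are nonnegative. At feasible points $s^\top dx^a\le0$ and $x^\top ds^a\le0$, so (2.5) gives $\sigma\le1$.

## 3 The threshold for failure of the PDC algorithm

Our example is the problem
$$\min_{x\in\mathbb R^3}\ gx_2+hx_3\quad\text{subject to}\quad x_1+x_2-x_3=0,\quad x\ge0, \tag{3.1}$$
where $g\ge h>0$ and $gh=3$. Its unique solution is $x=0$, and its duality gap $3\mu$ equals the primal objective value. The strictly feasible points are
$$x=\mu\Big(p,\ \frac{h(g-p)}{g+h},\ \frac{g(h+p)}{g+h}\Big),\qquad y=-q,\qquad s=(q,\ g+q,\ h-q), \tag{3.2}$$
where $\mu>0$, $0<p<g$ and $0<q<h$. We use $(\mu,p,q)$ as coordinates, and put $z:=2(g-h)/3\ge0$.

### 3.1 Analysis of the threshold

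**Theorem 3.1** *Let $\sigma\in(0,1)$, and let $\gamma^*=\gamma^*(\sigma)$ be given by (1.1).*

*(i) Let $w^0$ be a strictly feasible point of any pair (P), (D), with $\rho(w^0)>\gamma^*$. Define*
$$\gamma:=\min\{\rho(w^0),\sigma\},\qquad\Delta:=\frac{6\sigma\gamma-(1+4\sigma)\gamma^2-\sigma^2}{4\gamma},\qquad\hat\theta:=\frac{\gamma\Delta}{12n^2}.$$
*Then $\Delta>0$. In the PDC algorithm with $\sigma^k=\sigma$, the common stepsize $\hat\theta$ is admissible on every iteration, and*
$$\rho(w^k)\ge\gamma,\qquad\mu(w^k)=\big(1-(1-\sigma)\hat\theta\big)^k\mu(w^0),\qquad k\ge0.$$

*(ii) There are $g$ and $h$, depending only on $\sigma$, with the following property. For every $\rho_0\in(0,\gamma^*)$, problem (3.1) has a strictly feasible point $w^0$ with $\rho(w^0)=\rho_0$ from which the PDC algorithm fails, for all $\sigma^k\in[\sigma,1]$ and all admissible stepsizes, common or not.*

For part (ii), we first express one iteration in the coordinates (3.2).

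**Lemma 3.2** *Apply one PDC iteration to (3.1) from $(\mu,p,q)$, with centring parameter $\sigma'\in(0,1]$. Let $\kappa:=1-\sigma'$, and*
$$U:=\frac{\sigma'(1+zp-p^2)}{(p+q)^2},\qquad V:=\frac{\sigma'(1-zq-q^2)}{(p+q)^2}.$$
*Then the new iterate has $\mu^+=(1-\kappa\theta_p)\mu$, and*
$$p^+=p-\frac{\theta_p}{1-\kappa\theta_p}(p+q)\,U\,(V-1),\qquad q^+=q-\theta_d\,(p+q)\,V\,(U-2+\sigma'). \tag{3.3}$$

**Proof of Lemma 3.2.** See Appendix A. □

The signs of the increments in (3.3) are governed by the functions
$$\varphi(p,q):=\sigma(1+zp-p^2)-(2-\sigma)(p+q)^2,\qquad\chi(p,q):=\sigma(1-zq-q^2)-(p+q)^2.$$
On the nonnegative quadrant, $\varphi$ is concave in $p$ and decreasing in $q$, while $\chi$ is strictly decreasing in both variables.

**Lemma 3.3** *Let $(\mu^0,p^0,q^0)$ be a strictly feasible point of (3.1) with*
$$\varphi(0,q^0)\ge0,\qquad\varphi(p^0,q^0)\ge0,\qquad\chi(p^0,q^0)>0.$$
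*Then, for all $\sigma^k\in[\sigma,1]$ and all admissible stepsizes, the PDC iterates satisfy*
$$\mu^k\ge\mu^0\exp\Big(-\frac{(1-\sigma)p^0}{\delta}\Big),\qquad\text{where }\delta:=\frac{(2-\sigma)\,\chi(p^0,q^0)}{p^0+q^0}. \tag{3.4}$$

**Proof of Lemma 3.3.** On the rectangle $[0,p^0]\times[0,q^0]$, we have $\varphi\ge0$ and $\chi\ge\chi(p^0,q^0)$. If $(p^k,q^k)$ lies in this rectangle, then $\sigma^k\ge\sigma$ gives
$$U\ge2-\sigma\ge2-\sigma^k,\qquad V-1\ge\frac{\chi(p^0,q^0)}{(p^k+q^k)^2}>0.$$
Let $\eta^k:=\theta_p^k/(1-(1-\sigma^k)\theta_p^k)$. By (3.3),
$$q^{k+1}\le q^k,\qquad p^{k+1}\le p^k-\delta\eta^k.$$
Admissibility keeps $p^{k+1}$ and $q^{k+1}$ positive. By induction, the iterates never leave the rectangle, and $\sum_k\eta^k\le p^0/\delta$. Finally,
$$\mu^k/\mu^{k+1}=1+(1-\sigma^k)\eta^k\le\exp\big((1-\sigma)\eta^k\big),$$
and multiplying these inequalities gives (3.4). □

**Proof of Theorem 3.1.** Let $\beta:=\sqrt{2-\sigma}\in(1,\sqrt2)$, so that $\sigma=(3+2\beta)\gamma^*$.

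*Part (i).* The quantity $4\gamma\Delta$ is a concave quadratic in $\gamma$. It vanishes at $\gamma^*$ and equals $4\sigma^2(1-\sigma)$ at $\sigma$. Thus $\Delta>0$. Also $\Delta<3/2$, so $\hat\theta<4/5$.

Let $w$ be strictly feasible with $\rho(w)\ge\gamma$. Put $t_j:=x_js_j/\mu$, $dw:=T(0)$ and $dw^r:=T^2(0)$. We use an elementary inequality that also underlies the analysis of the MPC corrector in [7]:
$$4x_js_j\,dx_j\,ds_j\le(s_j\,dx_j+x_j\,ds_j)^2. \tag{3.5}$$
It gives $dx_j\,ds_j\le\mu(\sigma-t_j)^2/(4t_j)$, and hence
$$s_j\,dx_j^r+x_j\,ds_j^r\ge\mu\,\psi(t_j),\qquad\psi(t):=\frac{3\sigma}2-\frac{5t}4-\frac{\sigma^2}{4t}.$$
Note that $\psi(t)\ge\psi(\gamma)-\frac54(t-\gamma)$ for $t\ge\gamma$, and that $\psi(\gamma)+(1-\sigma)\gamma=\Delta$.

Next we bound the products $dx_j^r\,ds_j^r$. Let $N(v):=\|(XS)^{-1/2}v\|$ and $D:=X^{1/2}S^{-1/2}$. If $u^\top u'=0$, then $D^{-1}u$ and $Du'$ are orthogonal, and the Cauchy–Schwarz inequality gives
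$$\sum_j|u_ju'_j|\le\|D^{-1}u\|\,\|Du'\|\le\tfrac12N(Su+Xu')^2. \tag{3.6}$$
Since $\sigma/\gamma<6$, we have
$$N(\sigma\mu e-XSe)^2\le n\mu(\sigma^2/\gamma-2\sigma+1)\le5n\mu.$$
Applying (3.6) to $dw$ yields $N(dX\,dS\,e)\le\frac52n\sqrt{\mu/\gamma}$. Applying it to $dw^r$ then yields
$$|dx_j^r\,ds_j^r|\le\tfrac12\big(\sqrt5+\tfrac52\big)^2n^2\mu/\gamma\le12n^2\mu/\gamma.$$

For $\theta\in[0,\hat\theta]$, the point $w(\theta):=w+\theta\,dw^r$ therefore satisfies
$$x_j(\theta)s_j(\theta)-\gamma\big(1-(1-\sigma)\theta\big)\mu\ \ge\ \mu\Big[\big(1-\tfrac54\theta\big)(t_j-\gamma)+\theta\Delta-\frac{12n^2\theta^2}{\gamma}\Big]\ \ge\ 0.$$
The products stay positive along the segment, so $w(\hat\theta)$ is strictly feasible, with $\rho(w(\hat\theta))\ge\gamma$. Part (i) follows by induction.

*Part (ii).* Define
$$p^*:=\sqrt{\beta\gamma^*},\qquad q^*:=\sqrt{\gamma^*/\beta},\qquad z:=(\beta-1)/p^*,$$
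and let $g>h>0$ solve $gh=3$ and $g-h=3z/2$. Then
$$zp^*=\beta-1,\qquad zq^*=1-1/\beta,\qquad(p^*+q^*)^2=(1+\beta)^2\gamma^*/\beta.$$
Moreover, $\sigma(1-\gamma^*)=(3+2\beta-\sigma)\gamma^*=(1+\beta)^2\gamma^*$. Consequently,
$$\sigma\big(1+zp^*-(p^*)^2\big)=\sigma\beta(1-\gamma^*)=\beta^2(p^*+q^*)^2,$$
$$\sigma\big(1-zq^*-(q^*)^2\big)=\sigma(1-\gamma^*)/\beta=(p^*+q^*)^2.$$
These identities say that $\varphi(p^*,q^*)=\chi(p^*,q^*)=0$. Since also $\varphi(0,q^*)=\sigma-\beta\gamma^*>0$, we have $\varphi\ge0$ on $[0,p^*]\times[0,q^*]$.

Take $\mu^0:=1$ and $(p^0,q^0):=\sqrt{\rho_0/\gamma^*}\,(p^*,q^*)$. The three inequalities in Lemma 3.3 hold at this point. It remains to check strict feasibility and to compute $\rho(w^0)$.

The function $t\mapsto t(t+3z/2)$ is increasing for $t>0$, and equals $3$ at $t=h$. At $t=2q^*$, it equals $3-(3-4\gamma^*)/\beta<3$. Hence $g>h>2q^*>p^*$, and $w^0$ is strictly feasible. Using (3.2), $g>\sqrt3$ and $p^*<1$, we find
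$$x_1^0s_1^0=p^0q^0=\rho_0,\qquad x_2^0s_2^0\ge\frac{3(g-p^0)}{2g}>\frac12>\rho_0,$$
$$x_3^0s_3^0\ge\frac{(h+p^0)(h-q^0)}2>p^0q^0.$$
Thus $\rho(w^0)=\rho_0$, and Lemma 3.3 completes the proof. □

**Remark** The starting points of [2, Theorem 3.1] have $x_2\ge2-\sigma/2$, $x_3\le\sigma/2$, $s_2>\alpha$ and $s_3\le\alpha\sigma/8$, where $\alpha$ is the parameter of that example. They therefore satisfy $\rho<3x_3s_3/(x_2s_2)<3\sigma^2/(32-8\sigma)$, whereas the true threshold is of order $\sigma$. Theorem 3.1 leaves undecided only the value $\rho(w^0)=\gamma^*$. In our example, $(p^*,q^*)$ is a fixed point of (3.3) when $\sigma'=\sigma$, and unit steps from there drive $\mu$ to zero. ◇

### 3.2 A numerical illustration

**Example 1.** For $\sigma=0.1$, the threshold is $\gamma^*\approx0.0174$, while the starting points of [2, Theorem 3.1] have $\rho<0.001$. Simple data come close to the threshold. Take $g=4$ and $h=3/4$ in (3.1), and
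$$x^0=(19,\,77,\,96),\qquad y^0=-0.1,\qquad s^0=(0.1,\,4.1,\,0.65).$$
Here $p^0=0.15$, $q^0=0.1$, $z=13/6$ and $\rho(w^0)=0.015$. Further,
$$\varphi(0,q^0)=0.081,\qquad\varphi(p^0,q^0)=0.0115,\qquad\chi(p^0,q^0)=89/6000.$$
The exponent in (3.4) exceeds $-1.2$. So the duality gap, initially $380$, stays above $114$ for all admissible stepsizes and all $\sigma^k\in[0.1,1]$. ◇

## 4 Failure on almost every problem

We call an index $i$ *coupled* if the $i$th column of $A$ is nonzero and $A$ keeps full row rank when that column is deleted. Such an index exists whenever $A$ has more than $m$ nonzero columns.

**Theorem 4.1** *Let $\sigma\in(0,1)$, and let $i$ be coupled. Let $\bar w$ be any point, feasible or not, with $\bar x_i=\bar s_i=0$ and $\bar x_j,\bar s_j>0$ for $j\ne i$. Then there are $K,\varepsilon>0$ with the following property. Start from an interior point with $\|w^0-\bar w\|\le\varepsilon$. On each iteration, use any $\sigma^k\in[\sigma,1]$, any direction $T^\ell(0)$ or $T^\ell(dw^a)$ with $\ell\ge2$, and any admissible stepsizes. Then*
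$$\sum_{k\ge0}\|w^{k+1}-w^k\|\le K(x_i^0+s_i^0),\qquad (x^k)^\top s^k\ge\tfrac12\bar x^\top\bar s>0\quad\text{for all }k. \tag{4.1}$$

The reason is that every such direction decreases both $x_i$ and $s_i$, at rates that control all its other components.

**Lemma 4.2** *In the setting of Theorem 4.1, there are a constant $K$ and a closed ball $\mathcal B$ centred at $\bar w$ such that the following hold at every interior $w\in\mathcal B$. We have $x^\top s\ge\frac12\bar x^\top\bar s$ and $\|dw^a\|\le K$, and each direction allowed in the theorem satisfies*
$$\|dx\|\le-K\,dx_i,\qquad\|(dy,ds)\|\le-K\,ds_i. \tag{4.2}$$

**Proof of Lemma 4.2.** See Appendix A. □

**Proof of Theorem 4.1.** Let $R$ be the radius of $\mathcal B$, and let $\varepsilon:=R/(1+2K)$. If $w^k\in\mathcal B$, then (4.2) gives
$$\|w^{k+1}-w^k\|\le K(x_i^k-x_i^{k+1})+K(s_i^k-s_i^{k+1}).$$
If $w^0,\dots,w^k\in\mathcal B$, summing these inequalities bounds the distance travelled up to $w^{k+1}$ by $K(x_i^0+s_i^0)\le2K\varepsilon$. Hence $w^{k+1}\in\mathcal B$, and (4.1) follows by induction. □

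We now show that $\bar w$ can usually be taken feasible. Call the problems *nondegenerate* if every primal vertex has $m$ positive components and every dual vertex has $n-m$ positive slacks. For fixed $m$ and $n$, the data $(A,b,c)$ that are degenerate, or in which $A$ has a zero column, form a set of Lebesgue measure zero.

**Corollary 4.3** *Let (P) and (D) be solvable and nondegenerate, and let $A$ have more than $m$ nonzero columns. For every $\sigma\in(0,1)$, there is a nonempty relatively open set of strictly feasible starting points from which all the algorithms of Theorem 4.1, including the PDC algorithm, fail for all admissible stepsizes. If $2\le m\le n-2$, there is also such a set when $\sigma^k$ is chosen by Mehrotra's rule (2.5).*

**Proof of Corollary 4.3.** The solution $(x^*,s^*)$ is unique, and has a basis $B$, with complement $N$, such that $x_B^*>0$ and $s_N^*>0$. With $M:=A_B^{-1}A_N\ne0$, the feasibility equations read
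$$x_B=x_B^*-Mx_N,\qquad s_N=s_N^*+M^\top s_B.$$
Strictly feasible points exist, as we see by taking $x_N$ and $s_B$ small and positive.

Suppose that $M$ has a positive entry. Increasing the corresponding variable in $x_N$ leads to a primal vertex at which $x_i=0$ for some $i\in B$. At a nondegenerate vertex, the vanishing variables are free coordinates on the feasible affine space. Raising all of them except $x_i$ slightly gives a feasible $\bar x$ that vanishes only at $i$. The same operation at the dual vertex $s^*$ gives a feasible $\bar s$ that vanishes only at $i$. If $M$ has a negative entry, we exchange the roles of the primal and the dual.

Neither $x_i$ nor $s_i$ is constant on its feasible set, so $i$ is coupled. Strictly feasible points accumulate at $\bar w$, and Theorem 4.1 proves the first claim.

For the second claim, we show that $\mu^a$ is bounded away from zero at strictly feasible points near $\bar w$. Otherwise, $\mu^a\to0$ along a sequence of such points tending to $\bar w$. The trial points in (2.5) are feasible, and they are bounded by Lemma 4.2. Hence they converge to $(x^*,s^*)$.

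One of $x_i^*$ and $s_i^*$ is positive. Suppose that $s_i^*>0$. Since $s_i\to0$ and $\alpha_d\le1$, we get $ds_i^a/s_i\to+\infty$. Thus
$$dx_i^a/x_i=-1-ds_i^a/s_i\to-\infty,$$
so $\alpha_p\to0$ and $x^*=\bar x$. This is impossible, because $x^*$ has $n-m\ge2$ zero components and $\bar x$ has one. If $x_i^*>0$, the symmetric argument gives $s^*=\bar s$, contradicting $m\ge2$.

Therefore (2.5) takes values in some interval $[\sigma,1]$, with $\sigma>0$, on a neighbourhood of $\bar w$ in the strictly feasible set. Apply Theorem 4.1 with $\sigma^k$ equal to the larger of $\sigma$ and the value (2.5). By (4.1), iterates that start close enough to $\bar w$ stay in this neighbourhood, where the two rules coincide. □

## 5 Failure from the central path

A well-centred start guarantees that some stepsizes make the PDC algorithm converge. This section shows that the standard stepsizes need not do so. It also shows that, for common stepsizes, the MPC algorithm with a second correction has no such guarantee. Both results use the nondegenerate problem
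$$\min_{x\in\mathbb R^n}\ x_1\quad\text{subject to}\quad x_j-x_1=1\quad(j=2,\dots,n),\quad x\ge0, \tag{5.1}$$
whose dual slacks are the vectors $s\ge0$ with $e^\top s=1$.

In this section, $p:=x_1$ and $q:=s_1$, and $dp$, $dq$ are the corresponding components of a direction. At a feasible point, the duality gap is $G:=1+p-q$. The central points are those with
$$q=\frac{1+p}{1+np},\qquad s_j=\frac{1-q}{n-1}\quad(j\ge2). \tag{5.2}$$
Summing the complementarity equations in (2.2) gives $dp-dq=e^\top r-G$. Together with the first of those equations, this yields
$$dp=\frac{r_1-pq-fp}{p+q},\qquad dq=dp+f=\frac{r_1-pq+fq}{p+q}. \tag{5.3}$$
Here $f=G$ for $dw^a$, and $f=(1-\sigma^k)G$ for all the directions produced by $T$.

### 5.1 The PDC algorithm with the standard stepsizes

**Theorem 5.1** *For every $\sigma\in(0,1)$, there are $n$, a central point $w^0$ of (5.1) and $\tau_0<1$ such that the PDC algorithm with $\sigma^k=\sigma$ and the stepsizes (2.4) fails from $w^0$, for every $\tau\in[\tau_0,1)$.*

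**Proof of Theorem 5.1.** Let $\kappa:=1-\sigma$, and let $dp$, $dq$ refer to the Newton direction. By (5.3), the PDC direction has
$$dp^r=dp\Big(1-\frac{dq}{p+q}\Big),\qquad dq^r=dq\Big(1-\frac{dp}{p+q}\Big).$$
Suppose that an iterate satisfies
$$(\sigma/n-\kappa p)(1-q)>pq+(p+q)^2. \tag{5.4}$$
Since $G\ge1-q>0$, equation (5.3) with $r_1=\sigma G/n$ gives $dq\ge dp>p+q$. Hence $dp^r<0$ and $dq^r<0$. Decreasing $p$ and $q$ preserves (5.4). So, if (5.4) holds at $w^1$, all later gaps exceed $1-q^1>0$.

At a central point we have $\mu=pq$, and (5.2) and (5.3) give
$$dp=-\frac{\kappa p(1+p)}{p+q},\qquad dq=\frac{\kappa pq(nq-1)}{p+q}.$$
Take $p^0:=\kappa$ and let $n\to\infty$. Then $q^0$, $dq$ and $dq^r$ are $O(1/n)$, while $dp^r\to-\kappa(1+\kappa)<-p^0$. For large $n$, it follows that $\bar\theta_p<1$, and so
$$p^1=(1-\tau)\kappa,\qquad q^1\le C/n,$$
where $C$ depends only on $\sigma$. Fix $n$ so large that (5.4) also holds at $(0,C/n)$. By continuity and monotonicity, it holds at $(p^1,q^1)$ for all $\tau$ close enough to one. □

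**Example 2.** Let $\sigma=0.1$ and $n=56$, and start at the central point with $p=4$ and $q=1/45$. Then $dp^r\approx-4.470$ and $dq^r\approx0.0103$. For $\tau\ge0.9999$, we obtain $p^1\le0.0004$ and $q^1<0.033$. At $(0.0004,0.033)$, the left side of (5.4) exceeds $0.00137$ and the right side is below $0.00113$. The gap therefore never falls below $0.967$. ◇

### 5.2 The MPC algorithm with two or more corrections

**Theorem 5.2** *Let $\sigma\in(0,1)$, $n\ge900\,\sigma^{-2/3}$ and $\nu:=n^{-1/2}$. Start at the central point of (5.1) with $p=q=\nu$, where the gap is $1$. On each iteration, use any $\sigma^k\in[\sigma,1]$, a direction $T^\ell(dw^a)$ with any $\ell\ge2$, and any admissible common stepsize. Then the gap exceeds $1-\nu$ on every iteration.*

The next lemma identifies the region that the iterates cannot leave.

**Lemma 5.3** *In the setting of Theorem 5.2, consider a strictly feasible point with $p\le q\le\nu$. If $p\ge q/2$, then every allowed direction has $dq\le-1/(900\nu^3)$. If $q\le\sigma\nu/10$, then every allowed direction has $dq<0$.*

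**Proof of Lemma 5.3.** See Appendix A. □

**Proof of Theorem 5.2.** By (5.3), a common step $\theta^k$ increases $q-p$ by $\theta^kf$, which lies in $[0,\theta^k]$ when $p\le q$. While $p^k\ge q^k/2$, Lemma 5.3 shows that $q^k$ decreases by at least $\theta^k/(900\nu^3)$. Thus $p^k\le q^k\le\nu$ persists, and the stepsizes of these iterations sum to less than $900\nu^4$.

If there is a first index $k$ with $p^k<q^k/2$, then $\nu^3\le\sigma/27000$ gives
$$q^k<2(q^k-p^k)\le1800\nu^4\le\sigma\nu/10.$$
From then on, the second case of Lemma 5.3 applies on every iteration. So $q^k\le\nu$ for all $k$, and $G^k=1+p^k-q^k>1-\nu$. □

The usual parameter rules, with separate stepsizes, are covered on a doubled problem.

**Corollary 5.4** *There are a problem with $3200$ variables and a central starting point from which the MPC algorithm with at least two corrections per iteration, the centring rule (2.5) and the stepsizes (2.4) never reduces the gap by more than $2.5\%$. This holds for every $\tau\in(0,1)$.*

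**Proof of Corollary 5.4.** Let $n=1600$, so that $\nu=1/40$. Form the direct sum of (5.1) and the problem
$$\min\ \sum_{j\ge2}x_j'\quad\text{subject to}\quad e^\top x'=1,\quad x'\ge0.$$
The feasible pairs $(x',s')$ of the second problem are the feasible pairs of (5.1) in reverse order. Start with $(x,s)$ as in Theorem 5.2 and $(x',s')=(s,x)$.

At any point with this symmetry, uniqueness in (2.2) gives $(dx',ds')=(ds,dx)$ for each direction. The primal and dual steps to the boundary are then equal. Hence (2.4) gives a common stepsize, and the symmetry persists. Likewise, $\alpha_p=\alpha_d=:\alpha$ in (2.5), and $\mu^a=(1-\alpha)\mu$.

By (5.3), $dp^a=-p(1+p)/(p+q)$. So, as long as $p\le q\le\nu$, we have $\alpha\le2\nu$ and $\sigma^k\ge0.95^3>27/64$. The induction in the proof of Theorem 5.2 therefore applies with $\sigma=27/64$, for which $900\,\sigma^{-2/3}=1600$. □

## 6 Conclusions

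### 6.1 Avoiding the failure

Theorem 3.1 gives a safeguard that leaves the PDC direction unchanged. Since $\gamma^*(\sigma)<\sigma/5$, it suffices to choose $\sigma\in(0,1)$ with $\sigma\le5\rho(w^0)$. One may then take the longest common step in $(0,1]$ along which $\rho\ge\gamma$ is maintained. By the proof of part (i), this step is at least $\hat\theta$. The gap is thus reduced by a factor $\epsilon$ in $O(n^2\log(1/\epsilon))$ iterations, with a constant depending only on $\sigma$ and $\gamma$.

In particular, starting points with $\rho(w^0)\ge1/5$ are safe for every $\sigma\in(0,1)$. By part (ii), no smaller constant has this property, because $\gamma^*(\sigma)\to1/5$ as $\sigma\to1$. Theorem 5.1 shows that some control of the stepsizes is still needed. The alternative is to damp the corrector, as in [2, 4, 11], and our negative results do not apply to such directions.

### 6.2 The bearing on the MPC algorithm

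We have not shown that the MPC algorithm with a single correction fails. The proof of Lemma 4.2 explains why our construction does not reach it. Near $\bar w$, the first correction of $dw^a$ increases both $x_i$ and $s_i$, and it is the second correction that reverses their signs. All later corrections keep the wrong signs. For the same reason, our results do not cover codes that may discard the second correction, or the differently constructed correctors of Gondzio [5]. They do show that applying two or more of Mehrotra's corrections unconditionally can prevent convergence, even from a perfectly centred start.

## A Appendix

**Proof of Lemma 3.2.** Define the linear functional $\Phi(v):=(hv_1+(g+h)v_2)/3$. Then $\Phi(e)=g-z$. If $u_1+u_2=u_3$, direct substitution using $gh=3$ gives
$$s^\top u=3\Phi(u),\qquad\Phi(Su)=(q+g)\Phi(u)-u_1. \tag{A.1}$$
In particular, $\Phi(x)=\mu$. Every dual direction has the form $ds=ds_1(1,1,-1)$, so that $\Phi(dS\,u)=ds_1\Phi(u)$.

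Consider the Newton equations $S\,dx+X\,ds=\sigma'\mu e-XSe$. Their sum gives $\Phi(dx)=-\kappa\mu$. Put $P:=dx_1/\mu+\kappa p$ and $Q:=ds_1$. Applying $\Phi$ to the equations, and using (A.1), we obtain
$$-\kappa\mu(q+g)-dx_1+\mu Q=\sigma'\mu(g-z)-\mu(q+g)+\mu p.$$
This relation and the first Newton equation simplify to
$$P-Q=\sigma'(q+z-p),\qquad qP+pQ=\sigma'(1-pq).$$
Their solution is $P=(p+q)U$ and $Q=(p+q)V$.

Now consider $S\,dx^c+X\,ds^c=-dX\,dS\,e$. Summing gives $\Phi(dx^c)=0$. Applying $\Phi$, and taking the first equation, we obtain
$$ds_1^c-dx_1^c/\mu=\kappa Q,\qquad q\,dx_1^c/\mu+p\,ds_1^c=-(P-\kappa p)Q.$$
Hence
$$dx_1^c/\mu=-\frac{PQ}{p+q},\qquad ds_1^c=\kappa Q-\frac{PQ}{p+q}.$$
The PDC direction $dw^r=dw+dw^c$ therefore satisfies
$$\Phi(dx^r)=-\kappa\mu,\qquad dx_1^r/\mu=P(1-V)-\kappa p,\qquad ds_1^r=Q(2-\sigma'-U).$$
The lemma follows from $\mu^+=\Phi(x^+)$, $p^+=x_1^+/\mu^+$ and $q^+=s_1^+$. □

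**Proof of Lemma 4.2.** Choose a closed ball $\mathcal B_0$ centred at $\bar w$ on which $x_j,s_j>0$ for $j\ne i$ and $x^\top s\ge\frac12\bar x^\top\bar s$. On $\mathcal B_0$, the target $t:=\sigma^k\mu$ lies in a fixed interval $[t_0,t_1]$ with $t_0>0$. The constants below do not depend on $w$, $\sigma^k$ or $\ell$.

*A reduced system.* In (2.2), replace the $i$th complementarity equation by $dx_i=\xi$. The resulting matrix is nonsingular throughout $\mathcal B_0$. Indeed, a solution of the homogeneous system satisfies
$$0=dx^\top ds=-\sum_{j\ne i}(s_j/x_j)\,dx_j^2.$$
So $dx=0$, and $ds_j=0$ for $j\ne i$. The columns of $A$ other than the $i$th have rank $m$, which gives $dy=0$ and $ds=0$. By compactness, the inverse matrix is bounded on $\mathcal B_0$.

Let $\pi=(\pi_x,\pi_y,\pi_s)$ solve the reduced system with $\xi=1$ and all other right-hand sides zero. From $\pi_x^\top\pi_s=0$, we get
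$$a:=(\pi_s)_i=\sum_{j\ne i}(s_j/x_j)(\pi_x)_j^2.$$
This is positive, since otherwise $A\pi_x=0$ would make the $i$th column of $A$ vanish. By continuity, $a\ge a_0$ on $\mathcal B_0$ for some $a_0\in(0,1]$.

*An estimate for $d(r)$.* Let $w\in\mathcal B_0$ be interior, and put $\omega:=s_i+ax_i$. Write $d(r)=\zeta+\xi\pi$, where $\zeta$ solves the reduced system with $dx_i=0$ and the remaining right-hand sides of (2.2). Then $\|\zeta\|$ is at most a constant times $1+\|r\|$. The omitted equation gives
$$\xi=\frac{r_i}{\omega}-\frac{x_i}{\omega}\big(s_i+(\zeta_s)_i\big).$$
Since $x_i/\omega\le1/a_0$, it follows that
$$\|d(r)-(r_i/\omega)\pi\|\le C_1(1+\|r\|). \tag{A.2}$$
In particular, $\|dw^a\|\le C_1$.

*The corrections.* Call a direction *aligned with multiplier* $\lambda\ne0$ if $\|dw-\lambda\pi\|\le a_0|\lambda|/2$. Such a direction satisfies
$$dx_i/\lambda\ge1/2,\qquad ds_i/\lambda\ge a_0/2,\qquad\|dw\|\le C_2|\lambda|. \tag{A.3}$$
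Fix $\Lambda\ge1$ with $a_0\Lambda^2/8\ge t_1$, and shrink the ball so that $x_is_i\le2t_0$. We examine $r:=te-dX\,dS\,e$ in two cases.

(a) If $dw$ is $0$ or $dw^a$, then $\|r\|$ is bounded. By (3.5), $r_i\ge t-x_is_i/4\ge t_0/2$.

(b) If $dw$ is aligned with $|\lambda|\ge\Lambda$, then $\|r\|$ is at most a constant times $\lambda^2$. By (A.3), $r_i\le t_1-a_0\lambda^2/4\le-a_0\lambda^2/8$.

In both cases, $|r_i|\ge t_0/2$ and $1+\|r\|\le C_3|r_i|$. Since $\omega\to0$ as $w\to\bar w$, there is a smaller ball $\mathcal B$ on which
$$\omega\le\min\Big\{\frac{a_0}{2C_1C_3},\ \frac{t_0}{2\Lambda}\Big\}.$$
On $\mathcal B$, (A.2) shows that $T(dw)=d(r)$ is aligned with multiplier $r_i/\omega$, whose modulus is at least $\Lambda$. This multiplier is positive in case (a) and negative in case (b).

By induction, $T^\ell(0)$ and $T^\ell(dw^a)$ are aligned with negative multipliers for every $\ell\ge2$. Now (A.3) gives (4.2), with $K:=\max\{C_1,2C_2/a_0\}$. □

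**Proof of Lemma 5.3.** We have $\nu\le1/30$, $29/30\le G\le1$ and $0\le f\le1$. The target $t:=\sigma^kG\nu^2$ lies in $[\frac{29}{30}\sigma\nu^2,\ \nu^2]$. Put $\omega:=p+q\le2q$. By (5.3),
$$dp^a=-\frac{p(1+p)}{\omega},\qquad dq^a=\frac{q(1-q)}{\omega}.$$
Let $\lambda_1$ be the component $dp$ of $T(dw^a)$. Then
$$\omega\lambda_1=t+\frac{pq(1+p)(1-q)}{\omega^2}-pq-fp\ \ge\ t+\frac pq\Big(\frac{29}{120}-\frac{31}{900}\Big)\ \ge\ t+\frac{p}{5q}.$$
If $p\ge q/2$, this gives $\lambda_1\ge1/(20\nu)\ge4\nu$. If $q\le\sigma\nu/10$, it gives $\lambda_1\ge t/(2q)\ge4\nu$.

For $j\ge2$, let $-\lambda_j$ be the component $dq$ of $T^j(dw^a)$. Since $dq=dp+f$, the product $dp\,dq$ for $T^j(dw^a)$ equals $\lambda_j(\lambda_j+f)$ for every $j\ge1$. If $\lambda_j\ge4\nu$, then (5.3) gives
$$\lambda_{j+1}=\frac{\lambda_j^2-t+pq+f(\lambda_j-q)}{\omega}\ \ge\ \frac{15\lambda_j^2}{32\nu}\ \ge\ \lambda_j.$$
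Thus $\lambda_\ell\ge\lambda_2>0$ for all $\ell\ge2$, in both cases. When $p\ge q/2$, we also have
$$\lambda_2\ge\frac{15}{32\cdot400\,\nu^3}>\frac1{900\nu^3}.$$
This proves both assertions. □
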